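# Degeneration of univariate quantized ReLU networks: a gap at depth four and the exact rate from depth five on

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the functions realized by ReLU networks with one input, one output, depth at most $L$ and width at most $W$, when the parameters lie in a fixed base-2 alphabet with $q\ge3$ values and $W\to\infty$. For every fixed $L\ge5$, the logarithm of this number is $(L-3)W^2\log q+O(W^{11/6}\log W)$. For $L=4$, the case left open by Milanta, it has order $W^2$, but the formula fails: it is at most $(\log q-\varepsilon)W^2$ for some $\varepsilon>0$ depending on the alphabet. This gap disappears with two or more inputs. We also find the leading constants at depths two and three.

## 1 Notation

We write $\#A$ for cardinality, $[n]=\{1,\dots,n\}$, $\{x\}=x-\lfloor x\rfloor$, $\varphi$ for Euler's totient function, and $\rho(x)=\max(x,0)$. Logarithms are natural. Implied constants may depend on the alphabet, and on the depth and input dimension when these are fixed.

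### 1.1 Neural networks

**Definition 1** (Network and realization). A network of depth $L$ is a list of affine maps $A_\ell:\mathbb R^{D_{\ell-1}}\to\mathbb R^{D_\ell}$, $\ell\in[L]$. Its parameters are their matrix entries (weights) and constant terms (biases). Its width is $\max_\ell D_\ell$, and its realization is
$$A_L\circ\rho\circ A_{L-1}\circ\cdots\circ\rho\circ A_1,$$
with $\rho$ applied to each coordinate.

We view the coordinates produced by $A_\ell$ as functions of the network input and call them the *preactivations* of layer $\ell$. Their images under $\rho$ are its *neurons*. Unless stated otherwise, $D_0=D_L=1$.

## 2 Introduction

Different networks can compute the same function. For certain sigmoidal activations this redundancy is well understood [2]. For ReLU with real parameters, Grillo and Montúfar [3] show that an open set of identifiable parameters exists whenever the input and hidden widths are at least two. Such a set need not meet a fixed quantization grid.

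Milanta [1] proposed measuring the redundancy of quantized networks by counting their realizations. At fixed depth he found that the log-cardinality is $\Theta(\log W)$ for $L=2$, $\Theta(W\log W)$ for $L=3$, and $\Theta(W^2)$ for $L\ge5$. He left $L=4$ open. Ou, Schenkel and Bölcskei [4, Proposition 2.4] give the general upper bound $5W^2L\log q$. Ou and Bölcskei [5, Section 6] determine the metric entropy of sufficiently wide and deep base-2 quantized networks up to constant factors. Baldi and Vershynin [6] obtain a constant-factor counting result for threshold networks.

Bounds up to constant factors do not say what fraction of the stored bits the realization can retain. We determine this fraction at every fixed depth other than four, and show that depth four is a true exception.

Several ideas in the proofs are borrowed. That the first layer offers only finitely many neurons, and that functions can be counted by their rational breakpoints, are observations of [1]. Recovering parameters from breakpoints is the principle of [7], and composing triangle waves follows [8]. The gap at depth four combines a discrete form of the forward–backward martingale decomposition of Lyons and Zheng [9] with the generating function used to count convex lattice chains [10].

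## 3 Problem

Fix integers $a,b\ge0$ and put
$$K=2^{a+b+1}-1,\qquad \mathbb A=\{-K,\dots,K\},\qquad \mathbb Q_a^b=2^{-b}\mathbb A .$$
The results involve two constants,
$$q=\#\mathbb Q_a^b=2K+1,\qquad m=4\sum_{u=1}^K\varphi(u).$$
For ternary parameters, $q=3$ and $m=4$.

**Definition 2** (Families). $\mathcal N(L,W)$ is the set of networks of depth at most $L$ and width at most $W$ with all parameters in $\mathbb Q_a^b$. The set of their realizations on $\mathbb R$ is $\mathcal F(L,W)$.

Following [1], we speak of degeneration when $\log\#\mathcal F$ has smaller order than $\log\#\mathcal N$. Here we ask for their ratio.

A network of depth $L\ge3$ has $L-2$ matrices of size $W\times W$. The first of them acts on boundedly many distinct neurons, so it contributes only $O(W\log W)$ to $\log\#\mathcal F$. The question is whether the other $L-3$ can contribute their full $W^2\log q$ each.

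## 4 Main result

The proofs are in the appendices.

### 4.1 Fixing the depth

**Theorem 1** (Sharp scaling of width). *Fix $a,b$ and $L$. There is $\varepsilon=\varepsilon(a,b)>0$ such that the following holds for all large $W$, with $\gamma=\max\{1/400,\ \log q-41\}$.*

| | $\log\#\mathcal N(L,W)$ | $\log\#\mathcal F(L,W)$ |
|---|---|---|
| $L=2$ | $3W\log q+O(1)$ | $(m+1)\log W+O(1)$ |
| $L=3$ | $W^2\log q+O(W)$ | $mW\log W+O(W)$ |
| $L=4$ | $2W^2\log q+O(W)$ | between $\gamma W^2$ and $(\log q-\varepsilon)W^2$ |
| $L\ge5$ | $(L-2)W^2\log q+O(W)$ | $(L-3)W^2\log q+O(W^{11/6}\log W)$ |

Thus depth four does not degenerate, which answers the question of [1]. Nevertheless,
$$\lim_{W\to\infty}\frac{\log\#\mathcal F(L,W)}{\log\#\mathcal N(L,W)}=\frac{L-3}{L-2}$$
holds for every $L\ge3$ **except** $L=4$.

### 4.2 Letting the depth vary

The leading term is uniform in the depth. For large fixed width, this sharpens the estimate $\Theta(L)$ of [1, Theorem 1].

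**Theorem 2** (Joint scaling). *For every $\delta>0$ there is $W_0=W_0(a,b,\delta)$ such that, for all $W\ge W_0$ and all $L\ge5$,*
$$\left|\frac{\log\#\mathcal F(L,W)}{(L-3)W^2\log q}-1\right|\le\delta .$$

### 4.3 Several inputs

Let $\mathcal F_d(L,W)$ be the corresponding family with $d$ inputs. A second input removes the gap.

**Theorem 3** (Several inputs). *For fixed $a,b$, $d\ge2$ and $L\ge4$,*
$$\log\#\mathcal F_d(L,W)=(L-3)W^2\log q+O(W^{11/6}\log W).$$
*For $L=4$ the error is $O(W\log W)$.*

## 5 Conclusion

With one input and a fixed alphabet, there are two depth thresholds. The log-cardinality becomes quadratic in the width at depth four. From depth five on, it loses only one weight matrix to leading order, while at depth four it loses strictly more.

We have not determined the constant at depth four, nor shown that $W^{-2}\log\#\mathcal F(4,W)$ converges. We do not claim that the exponent $11/6$ is optimal.

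## A Fixing the depth

Throughout, $W$ is large. We use two classical facts.

- The number of reduced fractions in $(0,1]$ with denominator at most $R$ is $(3/\pi^2+o(1))R^2$.
- (Azuma–Hoeffding.) If a martingale starts at $0$ and has at most $n$ increments, each bounded by $c$ in absolute value, then its final value has modulus at least $t$ with probability at most $2e^{-t^2/(2nc^2)}$.

Multiplying the preactivations of layer $\ell$ by $2^{b\ell}$ gives an *integer network*, with weights in $\mathbb A$ and layer-$\ell$ biases in $2^{b(\ell-1)}\mathbb A$. Let $\mathcal G(L,W)$ be the set of realizations of integer networks of depth exactly $L$ with all hidden layers of size $W$. Smaller layers can be padded with zeros, so
$$\#\mathcal G(L,W)\le\#\mathcal F(L,W)\le\sum_{\ell\le L}\#\mathcal G(\ell,W).\tag{1}$$
The set $\mathcal Z=\mathcal G(2,W)$ consists of all possible preactivations of layer 2.

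*Proof of Theorem 1.* For $L=2$ we have $\#\mathcal N=q^2+\sum_{D=1}^Wq^{3D+1}$. For $L\ge3$ there are polynomially many layouts, and the largest has $(L-2)W^2+O(W)$ parameters. This gives the first column. The second follows from (1) and the propositions below.

- Propositions 1 and 2 treat $L=2$ and $L=3$.
- Propositions 3 and 4 give the two bounds for $L=4$.
- Proposition 5 gives the lower bound for $L\ge5$.

For the remaining upper bound, note that $\#\mathcal G(L,W)\le(\#\mathcal Z)^Wq^{(L-3)W(W+1)+W+1}$ for $L\ge3$. Proposition 1 then gives, uniformly in $L\ge3$,
$$\log\#\mathcal F(L,W)\le(L-3)W^2\log q+O(W\log W+LW).\tag{2}$$
This completes the proof. □

### A.1 Depths two and three

**Proposition 1** (Scaling with $L=2$). $\#\mathcal Z=\Theta(W^{m+1})$.

*Proof.* The possible breakpoints of first-layer neurons form the set
$$P=\{v/u: u\in[K],\ v\in\mathbb A\}.$$
It has $1+2\big(2\sum_{u\le K}\varphi(u)-1\big)=m-1$ elements. Let $\mathcal V$ be the space of continuous piecewise affine functions with breakpoints in $P$. It has a basis of $m+1$ first-layer neurons: the constant $1$, the function $\rho(-x)$, and the functions $\rho(ux-v)$ with $v/u\in P$ in lowest terms.

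The identity $\rho(-t)=\rho(t)-t$ shows that every first-layer neuron has bounded integer coordinates in this basis. Hence elements of $\mathcal Z$ have integer coordinates of size $O(W)$. Conversely, a first layer containing $\lfloor W/(m+1)\rfloor$ copies of each basis element yields every integer coordinate vector with entries bounded by that number. □

A breakpoint reveals the ratio of two integers. The next lemma bounds the cost of recovering the integers themselves.

**Lemma 1.**

(i) $\sum_{u,v\in[N]}\log\gcd(u,v)\le N^2$.

(ii) *At most $e^{(2C+2)n}$ multisets of $n$ pairs of positive integers have a prescribed set of ratios and satisfy $\sum\log\gcd\le Cn$.*

*Proof.* The sum in (i) is at most $\sum_g(N/g)^2\log g\le N^2$.

For (ii), list the pairs by increasing ratio. There are at most $2^n$ choices for the multiplicities of the ratios. The pairs are then determined by their gcds $g_1,\dots,g_n$. Each permitted sequence has $\prod g_i^{-2}\ge e^{-2Cn}$, so there are at most $e^{2Cn}(\pi^2/6)^n$ sequences. □

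**Proposition 2** (Scaling with $L=3$). $\log\#\mathcal G(3,W)=mW\log W+O(W)$.

*Proof.* **Step 1: (upper bound)** A realization is determined by its output bias and a multiset of $W$ elements of $\mathbb A\times\mathcal Z$. With $Y=q\#\mathcal Z$, the number of these multisets is
$$\binom{Y+W-1}{W}\le\big(e(Y+W)/W\big)^W=e^{mW\log W+O(W)}.$$

**Step 2: (a family of functions)** Let $x_0<\dots<x_m$ be the points of $P\cup\{\pm(K+1)\}$. An element of $\mathcal V$ is specified by its values at these points, and its coordinates are fixed rational linear forms in those values. Hence there are an integer $\kappa\ge1$ and $N=\Theta(W)$ such that the first layer from Proposition 1 yields every $z\in\mathcal V$ with
$$z(x_r)=(-1)^r\kappa y_r,\qquad y_0,\dots,y_m\in[N].$$

An array $y\in[N]^{W\times(m+1)}$ thus gives preactivations $z_1,\dots,z_W$ and a realization $f_y=\sum_i\rho(z_i)$. On $(x_{r-1},x_r)$ every summand is convex, so the breakpoints of $f_y$ are exactly the zeros of the $z_i$. They determine the set of ratios $y_{i,r}/y_{i,r-1}$.

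**Step 3: (counting)** By Lemma 1(i), the quantity
$$\sum_{r=1}^m\Big(\sum_i\log\gcd(y_{i,r-1},y_{i,r})+\#\{i<i':y_{i,r-1}=y_{i',r-1}\}\Big)$$
has mean at most $m(W+W^2/N)$. For a suitable constant $C$, it is therefore at most $CW$ for at least half of the arrays. We bound how many of these arrays give the same function.

Column $0$ has $N^W$ possibilities. Suppose column $r-1$ is known, and contains the value $v$ exactly $n_v$ times. By Lemma 1(ii), the multiset of pairs $(y_{i,r-1},y_{i,r})$ has $e^{O(W)}$ possibilities. Each leaves at most $\prod_v n_v!\le\exp\sum_v\binom{n_v}2\le e^{CW}$ possibilities for column $r$. We obtain at least $N^{mW}e^{-O(W)}$ distinct functions. □

### A.2 Depth four

The remaining constructions in this appendix use a first layer with $\lfloor W/2\rfloor$ copies each of $\rho(x)$ and $1$. On $x\ge0$, every function $\rho(ux-v)$ with integers $|u|,|v|\le K\lfloor W/2\rfloor$ is then available as a neuron of layer 2.

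We also use the following interpolation formula. The function on $[0,1]$ that takes the value $\psi_r$ at $r/k$ and is affine between these points equals
$$\psi_0+\sum_{r=0}^{k-1}\lambda_r\rho(kx-r),\qquad \lambda_0=\psi_1-\psi_0,\quad\lambda_r=\psi_{r+1}-2\psi_r+\psi_{r-1}\ \ (r\ge1).\tag{3}$$

**Proposition 3** (Lower bound with $L=4$). $\log\#\mathcal G(4,W)\ge\gamma W^2$ *for large $W$.*

*Proof.* **Step 1: (the networks)** Take $N\le W$, an integer $h\in[K]$, and integers $|y_{u,j}|\le h$ for $u\in[N]$ and $0\le j\le N$. Call $[j/N,(j+1)/N]$ cell $j$. Let $z_u$ be affine on each cell, with
$$z_u(j/N)=\{uj/N\}+y_{u,j}.$$
Then $z_u-ux$ interpolates the integers $y_{u,j}-\lfloor uj/N\rfloor$. Its coefficients in (3) satisfy $|\psi_0|\le h$ and $|\lambda_j|\le4h+1$.

Put into layer 2 the constant $1$, the functions $2^i\rho(x)$ with $1\le 2^i\le N$, and $\lceil(4h+1)/K\rceil$ copies of each $\rho(Nx-j)$, $0\le j<N$. For both choices of $N,h$ below, this layer is available and has at most $W$ neurons. So a network of depth four realizes $f=\sum_u\rho(z_u)$ on $[0,1]$.

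**Step 2: (all alphabets)** Let $h=1$ and $N=\lfloor W/6\rfloor$. For one parity of $j$, the interiors of the cells of that parity contain at least $(3/(2\pi^2)-o(1))N^2$ reduced fractions with denominator at most $N$. Select any subset of these fractions. Set $y_{u,j+1}=0$ if cell $j$ contains a selected fraction $v/u$, and set all other entries to $-1$.

On such a cell, $\lfloor uj/N\rfloor=v-1$ and $\lfloor u(j+1)/N\rfloor=v$, so $z_u=ux-v$. On the other cells of the same parity, $z_u<0$. The breakpoints of $f$ inside cells of this parity are therefore exactly the selected fractions. Since $3\log2/(72\pi^2)>1/400$, the first bound follows.

**Step 3: (large alphabets)** For the bound $\log q-41$ we may assume $K\ge7$. Let $h=\lfloor(K-1)/4\rfloor\ge q/20$ and $N=W-\lceil\log_2W\rceil-2$. Choose the numbers $(-1)^jy_{u,j}$ independently and uniformly from $[h]$.

Now $z_u$ changes sign inside every cell. On cell $j$ it equals $(-1)^{j+1}(Ux-V)$ with integers $0<V<U\le(2h+1)N$. The pair $(U,V)$ determines $j$, through the ratio $V/U$. It then determines $u$, since the slope is congruent to $u$ modulo $N$, and hence also $y_{u,j}$ and $y_{u,j+1}$. Thus the $N^2$ pairs are distinct and determine $y$, and a given pair occurs with probability at most $h^{-2}$.

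By Lemma 1(i), the mean of $\sum\log\gcd(U,V)$ is at most $9N^2$. So this sum is at most $18N^2$ for at least half of the arrays. The function $f$ reveals the set of ratios $V/U$, and by Lemma 1(ii) at most $e^{38N^2}$ of these arrays share one $f$. Hence
$$\log\#\mathcal G(4,W)\ge N^2(\log h-38)-\log2.$$
Since $\log20<3$, the second bound follows. □

**Proposition 4** (The gap with $L=4$). *There is $\varepsilon>0$ such that $\log\#\mathcal G(4,W)\le(\log q-\varepsilon)W^2$ for large $W$.*

*Proof.* We show that few networks have many sign changes in layer 3, and that the other networks realize few functions. Fix the preactivations $z_1,\dots,z_W$ of layer 2. They have $e^{O(W\log W)}$ possibilities, and all estimates below are uniform in them.

A *row* $\omega=(w,\theta)\in\mathbb A^{W+1}$ gives the preactivation $y_\omega=\sum_jw_j\rho(z_j)+4^b\theta$. The realization is $f=\sum_{i=1}^Wc_i\rho(y_{\omega_i})$ plus a bias.

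**Step 1: (crossings)** The set $P$ cuts $\mathbb R$ into $m$ open intervals. Since $\pm1\in P$, each lies inside or outside $[-1,1]$. On an outer interval, replace every function $g$ by $\xi\mapsto|\xi|g(1/\xi)$. This operation is linear and injective, commutes with $\rho$, and sends $ux+v$ to $\pm(v\xi+u)$.

We may therefore work with $m$ labelled intervals contained in $[-1,1]$. On each of them $z_j=u_j\xi+v_j$ with integer coefficients $O(W)$, and the bias terms are affine with bounded integer coefficients.

The sign changes of the $z_j$ cut these intervals into at most $m(W+1)$ open cells. On each cell, $y_\omega$ is affine with integer coefficients $O(W^2)$. A *crossing* is a point of a cell at which $y_\omega$ changes sign. Let $\nu(\omega)\le m(W+1)$ be the number of crossings.

Consider one interval. List the indices $j_1,\dots,j_s$ for which $z_j$ changes sign there, in the order of their zeros, breaking ties in a fixed way. The successive slopes of $y_\omega$ form a subsequence of $S_0,\dots,S_s$, where $S_0$ is the initial slope and
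$$S_t=S_{t-1}+w_{j_t}|u_{j_t}|.$$
These are integers, and both $\max|S_t|$ and $\sum|S_t-S_{t-1}|$ are $O(W^2)$. Between one crossing and the next, the slope must take the sign opposite to its sign at the first of them. So if the interval has $r$ crossings, then
$$\sum_t|\operatorname{sgn}S_t-\operatorname{sgn}S_{t-1}|\ge2(r-1),\qquad\sum_{\text{crossings }\xi}|y_\omega'(\xi)|=O(W^2).\tag{4}$$

**Step 2: (rows with many crossings are rare)** The first sum in (4) equals
$$\sum_t\operatorname{sgn}(w_{j_t})\operatorname{sgn}S_t\;-\;\sum_t\operatorname{sgn}(w_{j_t})\operatorname{sgn}S_{t-1}.$$
One of these two sums therefore has modulus at least $r-1$.

Let $\omega$ be uniformly random. If we generate the sequence $S$ forward from a fixed integer in place of $S_0$, the second sum is a martingale with increments bounded by $1$. If we generate it backward from a fixed integer in place of $S_s$, the first sum is such a martingale in reversed time. Each of $S_0$ and $S_s$ has only $O(W^2)$ possible values.

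Fix $\eta\in(0,1/2]$. Azuma–Hoeffding, with a union bound over these values and over the intervals, gives for large $W$
$$\mathbb P\big(\nu(\omega)>\eta W\big)\le O(W^2)\,e^{-(\eta W/m-1)^2/(2W)}\le e^{-\eta^2W/(3m^2)}.$$

If $\sum_i\nu(\omega_i)>(m+2)\eta W^2$ and $W\ge m$, then at least $\eta W$ rows have more than $\eta W$ crossings. The number of choices of layers 3 and 4 with this property is therefore at most
$$2^Wq^{(W+1)^2}e^{-\eta^3W^2/(3m^2)}.\tag{5}$$

**Step 3: (few crossings give few functions)** Suppose instead that $\sum_i\nu(\omega_i)\le(m+2)\eta W^2$. At a crossing where $y_{\omega_i}=U\xi+V$, the coefficient vector of $c_i\rho(y_{\omega_i})$ jumps by $c_i\operatorname{sgn}(U)(U,V)$. Record every nonzero jump vector together with the label of its interval. A jump vector determines its own location, namely $-V/U$.

The function $f$ is determined by this multiset and by its first affine piece in each cell. Those pieces have integer coefficients $O(W^3)$, so they have $e^{O(W\log W)}$ possibilities in total. Since $|V|\le|U|$, (4) shows that the recorded vectors have total $\ell^1$-norm at most $CW^3$, with $C=C(a,b)$.

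Let $\tau=\eta^{1/3}/W$. Give a labelled vector $v\in\mathbb Z^2$ the weight $\eta e^{-\tau\|v\|_1}$, and give a multiset the product of the weights of its elements. All finite multisets together have weight
$$\prod_{v\in\mathbb Z^2}\big(1-\eta e^{-\tau\|v\|_1}\big)^{-m}\le e^{2m\eta(1+2/\tau)^2}\le e^{18m\eta^{1/3}W^2}.$$
Each recorded multiset has weight at least $\eta^{(m+2)\eta W^2}e^{-C\eta^{1/3}W^2}$. Hence the logarithm of their number is at most
$$\big[(m+2)\eta\log(1/\eta)+(C+18m)\eta^{1/3}\big]W^2.\tag{6}$$

**Step 4: (conclusion)** Choose $\eta$ so small that the bracket in (6) is at most $1/2$. Since $\log q>1$, the bounds (5) and (6) prove the proposition with $\varepsilon=\eta^3/(4m^2)$. □

### A.3 Depth at least five

We reserve $O(W^{5/6}\log W)$ neurons per layer and use them to make almost all other weights readable from the realization. Set
$$p=\lceil2W^{1/6}\rceil,\qquad R=p^3,\qquad B=p^4,\qquad k=p^5.$$
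Let $0=t_0<\dots<t_N=1$ be the *Farey points*, that is, the reduced fractions $t_j=v_j/u_j$ in $[0,1]$ with $u_j\le R$. For large $W$,
$$W<N\le R^2,\qquad t_j-t_{j-1}\ge R^{-2},\qquad\sum_{j<N}\frac1{u_j}=\sum_{u\le R}\frac{\varphi(u)}u\le R.\tag{7}$$

For $n\le W$ and $w\in\mathbb A^n$, put
$$g_j(\xi)=\rho(u_j\xi-v_j),\qquad G_w=\sum_{j=1}^nw_jg_j.$$
The values $G_w(t_2),\dots,G_w(t_{n+1})$ determine $w$, through a triangular system. The first lemma makes $G_w$ small by a correction that has few possibilities.

**Lemma 2** (Correction). *For each $w$ there is $\psi_w=\sum_{r=0}^{k-1}\lambda_r\rho(k\xi-r)$, with integers $|\lambda_r|\le3$, such that $E_w=G_w-\psi_w$ satisfies $|E_w|\le2$ on $[0,1]$.*

*Proof.* An interval of length $2/k$ contains at most $2p+1$ Farey points. On it, the slope of $G_w$ varies by at most $(2p+1)KR\le k$. So the second differences of $G_w$ with step $1/k$ have modulus at most $1$, and $G_w$ is within $1$ of its interpolant at the points $r/k$.

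Let $\psi_w$ interpolate the values $\lfloor G_w(r/k)\rfloor$. Rounding changes the interpolant by at most $1$ and second differences by at most $2$. Now apply (3), noting that $G_w$ vanishes for $\xi\le0$. □

Call $y=(y_1,\dots,y_n)$ *admissible* if each $y_i:[0,1]\to[-B,B]$ is continuous and piecewise affine with integer coefficients, with breakpoints only at Farey points and multiples of $1/k$. For *tags* $\alpha,\beta\in[B]^n$, define
$$s(\xi)=\operatorname{dist}(4R^2\xi,2\mathbb Z),\qquad\sigma_i(\xi)=\alpha_i\xi+\beta_i-4B+8Bs(\xi),\qquad F=\sum_{i=1}^n\rho(y_i+\sigma_i).$$

**Lemma 3** (Readout). *There is a set of $e^{O(Wk\log W)}$ notes with the following property. To every admissible $y$ one can assign tags and a note, so that $F$ and the note determine all values $y_i(t_j)$.*

*Proof.* **Step 1: (bad pairs)** Write $Y_i=y_i+\alpha_i\xi+\beta_i$, so that $-B\le Y_i\le3B$. Call the cell $[t_{j-1},t_j]$ *regular* if its interior contains no multiple of $1/k$. At most $k$ cells are irregular, and every $Y_i$ is affine on a regular cell.

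By (7), the interior of cell $j$ contains a closed interval $J_j$ on which $s$ rises affinely from $0$ to $1$. If the cell is regular, then $y_i+\sigma_i$ is affine on $J_j$, negative at its left end and positive at its right end. Its zero $\xi_{ij}$ is rational and lies strictly between consecutive Farey points. So the denominator of $\xi_{ij}$ exceeds $R$.

Call $(i,j)$ *bad* if cell $j$ is irregular, or if some $i'\ne i$ satisfies $\xi_{i'j}=\xi_{ij}$ or $Y_{i'}(t_{j-1})=Y_i(t_{j-1})$.

**Step 2: (choice of tags)** Draw the tags independently and uniformly. If $t$ has reduced denominator $u$, the equation $\alpha_it+\beta_i=c$ confines $\alpha_i$ to one residue class modulo $u$, and $\alpha_i$ then determines $\beta_i$. Its probability is at most
$$\frac{\lceil B/u\rceil}{B^2}\le\frac2{B\min(u,R)}.$$
Condition on the tags of $i'$, and apply this with $t=\xi_{i'j}$ and with $t=t_{j-1}$. By (7), the expected number of bad pairs is at most
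$$nk+n^2\sum_{j=1}^N\Big(\frac2{BR}+\frac2{Bu_{j-1}}\Big)\le nk+\frac{4n^2R}B\le5nk.$$
Fix tags with at most $5nk$ bad pairs.

The note consists of the tags, the values $Y_i(0)$, and the list of bad pairs $(i,j)$ with their values $Y_i(t_j)$. Each value is a fraction with denominator at most $R$ and modulus at most $3B$. Thus there are $e^{O(Wk\log W)}$ possible notes.

**Step 3: (decoding)** Suppose all $Y_i(t_{j-1})$ are known. If cell $j$ is irregular, the note supplies all $Y_i(t_j)$.

Otherwise, for each bad $(i,j)$ we know $Y_i$ at both ends of the cell, and hence on the whole cell. Subtract the corresponding terms from $F$ on $J_j$. The remaining terms have distinct breakpoints. At each of them, the difference between the two adjacent affine pieces is one of the functions $y_i+\sigma_i$. This gives the remaining affine functions $Y_i$ as an unordered set. Their values at $t_{j-1}$ are distinct and known, which identifies their indices. So all $Y_i(t_j)$ are determined, and induction on $j$ finishes the proof. □

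**Proposition 5** (Scaling with $L\ge5$). *Fix $L\ge5$. There is a family $\mathcal H\subseteq\mathcal G(L,W)$ of nonnegative functions that vanish at $0$, have pairwise distinct restrictions to $[0,2L]$, and satisfy*
$$\log\#\mathcal H\ge(L-3)W^2\log q-O(W^{11/6}\log W).$$
*They are realized by networks with no biases after the first layer.*

*Proof.* For $3\le\ell\le L-1$, let $o_\ell=2(L-\ell)$ and $I_\ell=[o_\ell,o_\ell+1]$, with local coordinate $\xi=x-o_\ell$. Let $X$ be the union of these disjoint intervals. The matrix of layer $\ell$ will be read on $I_\ell$.

**Step 1: (controls)** A *control* is a function on $X$ whose restriction to each $I_\ell$ has the form
$$\alpha\xi+\beta+\sum_{r=0}^{k-1}\lambda_r\rho(k\xi-r),\qquad|\alpha|,|\beta|\le p^{11},\quad|\lambda_r|\le8p,$$
with integer coefficients that may depend on $\ell$. We construct $O(k\log W)$ *helper* neurons in layer 2 such that every control is, on $X$, a combination of them with coefficients in $\{-1,0,1\}$.

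Subtract from a control all its terms $\lambda_r\rho(k(x-o_\ell)-r)$, viewed as functions on $\mathbb R$. On each interval, the remainder is affine with integer coefficients $O(p^{11}+pk^2)=O(p^{11})$. By interpolation at the integers, it agrees on $X$ with $\sum_{j=1}^{2L}\mu_j\rho(x-j)$ for some integers $\mu_j=O(p^{11})$.

Suppose that $g,2g,\dots,Dg$ are available as single neurons. Take the multiples $2^ig$ with $1\le2^i\le D$, together with $\lfloor M/D\rfloor$ copies of $Dg$. Every integer multiple $cg$ with $|c|\le M$ is a $\{-1,0,1\}$-combination of these
$$O(1+\log D+M/D)\tag{8}$$
neurons.

For $g=\rho(x-j)$ we can take $D=\Theta(W)$ and $M=O(p^{11})$, which costs $O(k)$ neurons. For each of the $O(k)$ functions $g=\rho(k(x-o_\ell)-r)$ we can take $D=\Theta(W/k)=\Theta(p)$ and $M=8p$, which costs $O(\log W)$ neurons. This proves the claim.

**Step 2: (the triangle wave)** Let $T_\ell$ equal $4p\operatorname{dist}(k\xi,2\mathbb Z)$ on $I_\ell$, and $0$ on the rest of $X$. By (3), $T_\ell-j$ is a control for $0\le j<4p$. Define
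$$s_\ell=\rho(T_\ell)+2\sum_{j=1}^{4p-1}(-1)^j\rho(T_\ell-j)=\operatorname{dist}(T_\ell,2\mathbb Z).$$
Since $pk=R^2$, this equals $s(\xi)$ on $I_\ell$ and $0$ on the rest of $X$.

Place $16B$ copies of each $\rho(T_\ell-j)$ in layer 3. These are $O(pB)=O(k)$ further helpers, and $8Bs_\ell$ is a $\{-1,0,1\}$-combination of them.

Copy every helper to all later hidden layers with weight $1$. Controls are now available as inputs to layers $r\ge3$, and the waves $8Bs_\ell$ as inputs to layers $r\ge4$. Reserve one more neuron per layer for a running sum. There remains room for
$$n=W-O(k\log W)$$
*data* neurons $h^r_1,\dots,h^r_n$ in each layer $2\le r\le L-1$.

**Step 3: (the matrices)** Consider tuples of matrices $M^3,\dots,M^{L-1}\in\mathbb A^{n\times n}$, and write $M^r_i$ for row $i$ of $M^r$. Put
$$y^\ell_i=E_{M^\ell_i}\quad(\ell\ge4),\qquad y^3_i=\sum_{j=1}^nM^4_{ij}\big(E_{M^3_j}+2\big).$$
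By Lemma 2, $y^\ell$ is admissible for $\ell\ge4$. Call the tuple *good* if $M^4$ is invertible and $|y^3_i|\le B$ on $[0,1]$ for all $i$. In that case $y^3$ is admissible as well.

Fix $M^3$ and choose the rows of $M^4$ one at a time. At most a fraction $1/q\le1/3$ of the candidates lie in the span of the earlier rows. The bound on $y_i^3$ only needs checking at Farey points and multiples of $1/k$. By Azuma–Hoeffding, it fails for a fraction at most
$$2(N+k+2)e^{-B^2/(32K^2n)}\le1/3,$$
because $B^2/n\ge p^2$. So there are at least $3^{-n}q^{(L-3)n^2}$ good tuples.

**Step 4: (the network)** Given a good tuple, let $\sigma_i^\ell$ and $F^\ell$ be the functions that Lemma 3 assigns to $y^\ell$. Define
$$h^2_j(x)=g_j(x-o_3),\qquad h^r_i=\rho\Big(\sum_jM^r_{ij}h^{r-1}_j+c^r_i\Big)\quad(3\le r\le L-1),$$
where
$$c_i^r\big|_{I_3}=\begin{cases}2-\psi_{M_i^3}&r=3,\\ \sigma_i^3&r=4,\\-p^{11}&r>4,\end{cases}
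\qquad
c_i^r\big|_{I_\ell}=\begin{cases}0&r<\ell-1,\\u_i\xi-v_i&r=\ell-1,\\ \sigma_i^\ell-\psi_{M_i^\ell}&r=\ell,\\-p^{11}&r>\ell\end{cases}\quad(\ell\ge4).$$
Each $c_i^r$ is a control plus a sum of distinct waves $8Bs_\ell$, and waves occur only for $r\ge4$. So the helpers can supply it. Using the running sum, let the output be
$$f=\sum_{r=4}^{L-1}\sum_{i=1}^nh^r_i.$$
We have $f\ge0$. All neurons of layer 2 vanish at $0$ and no biases are used after layer 1, so $f(0)=0$.

On $I_\ell$ with $\ell\ge4$, the neurons $h_j^2$ vanish, because $I_\ell$ lies to the left of $I_3$. Hence $h^r_i=0$ for $r<\ell-1$. Next, $h_i^{\ell-1}=g_i$ and $h_i^\ell=\rho(y_i^\ell+\sigma_i^\ell)$.

On $I_3$, we have $h_i^3=E_{M_i^3}+2$, since this function is nonnegative. Hence $h_i^4=\rho(y_i^3+\sigma_i^3)$.

In both cases the last neurons mentioned are at most $7B$. Since $7KnB<p^{11}$, all later data neurons vanish on the interval. Therefore
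$$f|_{I_\ell}=F^\ell\quad(\ell=3,4),\qquad f|_{I_\ell}=F^\ell+\sum_{i=1}^ng_i\quad(\ell\ge5).$$

**Step 5: (conclusion)** Suppose we know $f|_X$, the $L-3$ notes, and all corrections $\psi_{M^r_i}$. Each correction has at most $7^k$ possibilities, so the notes and corrections together have $e^{O(Wk\log W)}$.

Lemma 3 gives all values $y_i^\ell(t_j)$. For $\ell\ge4$, adding the corrections gives $G_{M_i^\ell}(t_j)$ and hence $M^\ell$. Inverting $M^4$ then gives the values $E_{M_i^3}(t_j)$, and hence $M^3$.

Thus at most $e^{O(Wk\log W)}$ good tuples share a restriction $f|_X$. Keep one function for each restriction. Since $n^2=W^2-O(Wk\log W)$ and $k=\Theta(W^{5/6})$, the resulting family has the stated size. □

## B Letting the depth vary

*Proof of Theorem 2.* The upper bound follows from (2). For the lower bound, fix an integer $\Lambda\ge5$ with $4/\Lambda<\delta$. Theorem 1 covers the finitely many depths $5\le L<\Lambda^2$. So assume $L\ge\Lambda^2$, and put $J=\lfloor(L-1)/\Lambda\rfloor$.

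**Step 1: (stacking)** Let $\mathcal H$ be the family of Proposition 5 for depth $\Lambda$ and width $W-4$, and take $f_0,\dots,f_{J-1}\in\mathcal H$. In each hidden layer $r$, reserve four neurons: two copies of $1$, a running sum, and $\rho(x-2(r-1))$. The last of these is obtained from its predecessor by subtracting the two constants.

Feed the neuron $\rho(x-2\Lambda j)$ of layer $j\Lambda+1$ into the network for $f_j$, replacing the first-layer biases of that network by weights from a constant neuron. Add its nonnegative output to the running sum in layer $(j+1)\Lambda+1$. The result is an integer network of width at most $W$ and depth $J\Lambda+1\le L$ that realizes
$$\sum_{j=0}^{J-1}f_j\big(\rho(x-2\Lambda j)\big).$$

**Step 2: (counting)** On $[0,2\Lambda]$ this sum equals $f_0$, so it identifies $f_0$ within $\mathcal H$. Subtracting the first term and repeating identifies every $f_j$. Hence
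$$\log\#\mathcal F(L,W)\ge J\log\#\mathcal H\ge(1-o(1))\,J(\Lambda-3)W^2\log q,$$
where $o(1)$ does not depend on $L$. Finally,
$$J(\Lambda-3)\ge(L/\Lambda-1)(\Lambda-3)\ge(1-4/\Lambda)L.$$
This gives the lower bound. □

## C Several inputs

*Proof of Theorem 3.* **Step 1: (reduction to depth four)** There are at most $q^{d+1}$ first-layer neurons, and hence $W^{O(1)}$ preactivations in layer 2. So (2) holds for $\mathcal F_d$ as well. For $L\ge5$, the lower bound follows from Proposition 5 by ignoring all inputs but one.

**Step 2: (the networks)** Let $L=4$ and use two of the inputs, $x\in[0,1]$ and $y\in\mathbb R$. Fill layer 1 with $\lfloor W/4\rfloor$ copies each of $\rho(x)$, $1$, $\rho(y)$ and $\rho(-y)$. By (8), $O(\log W)$ neurons in layer 2 supply every function $\alpha x+\beta-iy$ with integers $0\le\alpha,\beta,i\le W$. Let the other $n=W-O(\log W)$ neurons of layer 2 be $g_1(x),\dots,g_n(x)$.

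For arbitrary rows $w_1,\dots,w_W\in\mathbb A^n$, we can then realize
$$f(x,y)=\sum_{i=1}^W\rho\big(G_{w_i}(x)+\alpha_ix+\beta_i-iy\big).$$
Put $H_i=(G_{w_i}+\alpha_ix+\beta_i)/i$. Choose the pairs $(\alpha_i,\beta_i)$ successively so that the $H_i$ are distinct affine functions on each of the $n+1$ intervals into which $t_1,\dots,t_n$ cut $[0,1]$. This is possible, since each step excludes at most $(n+1)(W-1)<(W+1)^2$ pairs.

**Step 3: (counting)** For all but finitely many $x\in[0,1]$, the function $f(x,\cdot)$ has $W$ distinct breakpoints. The one with slope jump $i$ is $H_i(x)$. So $f$ and the pairs $(\alpha_i,\beta_i)$ determine every $G_{w_i}$ on $[0,1]$, and hence every $w_i$. Therefore
$$\log\#\mathcal F_d(4,W)\ge nW\log q-2W\log(W+1)=W^2\log q-O(W\log W).$$
Together with (2), this proves the theorem. □
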